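# Concentration Bounds for the Fitted Residual in Compressed Sensing under Poisson or Poisson-Gaussian Noise: The Role of the Anscombe Offset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-stabilized estimators for Poisson compressed sensing use the residual $\|\sqrt{y+c}-\sqrt{u+c}\|_2$. At the true mean $u$, its variance is known to be bounded independently of the intensity and of the number of measurements. We ask whether this remains true of the residual that an estimator actually computes, namely the minimum over a convex model. The answer is yes if and only if the offset $c$ is positive. (1) For $c>0$, every convex model and all intensities, both tails of the fitted residual are at most $e^{-\kappa t^2}$ with $\kappa=\min(1,2c/(1+c))$. This exponent is optimal for $c\ge1$ and asymptotically optimal as $c\to0$. (2) For $c\le 1$ and means at least one, the worst-case variance has order $1+\min(1/c,\sqrt D)$, where $D$ is the expected number of detectors that record no photon. The same obstruction makes the likelihood residual unstable. (3) The concentration extends to Poisson-Gaussian noise and to multinomial counts. The main tool is a transport-entropy inequality that charges for added as well as removed photons, at a cost that does not involve the intensities.

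## I. Introduction

In photon-limited compressed sensing (CS), a non-negative signal $x=\Psi\theta\in\mathbb R^m$, with $\Psi$ orthonormal, is observed through a non-negative $N\times m$ matrix $\Phi$:
$$y\sim\mathrm{Poisson}(\gamma),\qquad \gamma\triangleq\Phi x .$$
The noise level depends on the unknown signal, which complicates parameter selection. Garg, Bohra, Gurumoorthy and Rajwade [1] deal with this by a variance stabilization transform (VST). They solve
$$\min\|\theta\|_1\ \text{ such that }\ \|\sqrt{y+c}-\sqrt{\Phi\Psi\theta+c}\|_2\le\varepsilon,\quad\Psi\theta\succeq0. \tag{1}$$
Their choice of $\varepsilon$ rests on one observation: at the true signal, the residual has a variance bounded independently of $N$ and $\gamma$, provided $\gamma\succeq1$. The offset plays a minor part in their analysis, whose error bounds are smallest at $c=0$.

The residual at the true signal is never observed. The quantity that can be computed, and that determines the optimal value of (1), is the *fitted residual*
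$$R_K(y)\triangleq\inf_{u\in K}\|\sqrt{y+c}-\sqrt{u+c}\|_2, \tag{2}$$
where $K$ is a convex set of candidate means. This paper asks whether **variance stabilization survives fitting**.

For white Gaussian noise the answer is immediate, since the distance to a set is a Lipschitz function. For Poisson noise that argument is unavailable. The stabilized counts are discrete, the set $\{\sqrt{u+c}:u\in K\}$ need not be convex, and $R_K^2$ is not a sum of independent terms. Our contributions are the following.

1. For every $c>0$, we prove sub-Gaussian concentration of $R_K$ with an explicit exponent, with no assumption on the matrix or the intensities. The exponent is optimal for $c\ge1$, and within a factor $3/2$ of optimal for every $c$.
2. We show that this fails for $c=0$, and we determine the order of the worst-case variance for each $\gamma\succeq1$. The cause is the fluctuation in the number of zero counts.
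3. We prove a transport-entropy inequality for counts in which photons may be both removed and added. The known intensity-free inequalities of Marton type [7], [8] control only removal.

Section II contains the preliminaries and Section III the theorems. Section IV applies them to (1). Section V compares them with earlier work, and Section VI gives the proofs.

## II. Preliminaries

### A. Models and Photon Counts

Square roots, maxima, positive parts and $\succeq$ act coordinatewise. We write $\mathrm{rms}[F]\triangleq(E[F^2])^{1/2}$, and $\mathrm{KL}$ denotes relative entropy. A *model* is a non-empty convex set $K\subseteq\mathbb R_+^N$. A matrix is *flux-preserving* if it is non-negative with column sums at most one [4].

We describe the destinations of $n$ photons by a sequence in $\{0,1,\dots,N\}^n$, where $0$ means that the photon is lost. The *histogram* of the sequence is the vector of counts at detectors $1,\dots,N$. Independent photons have a product law $\mu=\mu_1\otimes\dots\otimes\mu_n$. We call $\mu$ *binary* if each $\mu_r$ is supported on a set $\{0,j_r\}$. Poisson vectors are limits of histograms of binary laws.

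### B. Variance Stabilization Transforms

The transform $\sqrt{y+c}$ is due to Bartlett [3] for $c=0$ and to Anscombe [2] for $c=3/8$. For $c=0$, (2) is the criterion of minimum Hellinger distance estimation [5]. For $p,q\ge0$, define
$$h(p,q)\triangleq(\sqrt p-\sqrt q)^2,\qquad \mathrm{kl}(p,q)\triangleq p\log(p/q)-p+q .$$
The formulas $h=p+q-2\sqrt{pq}=(p-q)^2/(\sqrt p+\sqrt q)^2$ give three properties.

- **(H1)** $h$ is jointly convex and positively homogeneous, hence subadditive. In particular $h(p+v,q+v)\le h(p,q)$ for $v\ge0$.
- **(H2)** $h(p,q)$ grows as $q$ moves away from $p$, and $h(p,q)\le(p-q)^2/\max(p,q)\le4h(p,q)$.
- **(H3)** $h(p,p+b)\le\max(1,p'/p)\,h(p',p'+b)$ for $p,p'>0$ and $b\ge0$.

We use the constants
$$\kappa_c\triangleq\min\Big(1,\frac{2c}{1+c}\Big),\qquad \kappa_c'\triangleq\frac{2c}{1+2c}\le\kappa_c .$$

## III. Theory

We first state the transport inequality. We then give the concentration theorem, its converse, and two extensions.

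### A. Theorem for Transport of Photon Counts

For $k\in\mathbb Z_+^N$, $0\preceq a\preceq k$ and $b\succeq0$, define
$$W_c(k,a,b)\triangleq\sum_{j=1}^N h(k_j,k_j-a_j)+\sum_{j=1}^N h(k_j+c,\,k_j+c+b_j).$$
The first sum is the cost of removing $a$ from the counts $k$. The second is the cost of adding $b$.

**Theorem 1:** Let $c>0$, let $\mu$ be a product law on $\{0,\dots,N\}^n$, and let $\nu\ll\mu$. Put $\kappa=\kappa_c$ if $\mu$ is binary, and $\kappa=\kappa'_c$ otherwise. There is a coupling of $\mu$ and $\nu$ whose two histograms $X,Z$, taken in either order, satisfy
$$\kappa\,E\Big[W_c\big(X,\ E[(X-Z)_+\mid X],\ E[(Z-X)_+\mid X]\big)\Big]\le\mathrm{KL}(\nu\|\mu).$$

**Remarks on the Theorem and its Proof:**

1. By (H2), the removal cost is within a factor four of $\sum_j a_j^2/k_j$, the cost used in [7]. The addition cost is the new part, and only it involves the offset.
2. We use Marton's coupling [6], but the addition cost cannot be bounded photon by photon. The key fact is that a photon on which the two sequences agree *lowers* the cost already accumulated at its detector. This decrease pays for later additions.

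### B. Key Theorem for Poisson Noise

**Theorem 2:** Let $y_j\sim\mathrm{Poisson}(\gamma_j)$ be independent, with arbitrary $\gamma\succeq0$. Let $K$ be a model, $c>0$ and $M\triangleq\mathrm{rms}[R_K(y)]$. Then:

1. For all $t\ge0$,
$$P(R_K(y)\ge M+t)\le e^{-\kappa_ct^2},\qquad P(R_K(y)\le M-t)\le e^{-\kappa_ct^2}.$$
2. $\mathrm{Var}[R_K(y)]\le E[(R_K(y)-M)^2]\le\max(2,\,1+1/c)$.
3. If, for this $c$, a bound $P(R_K(y)\ge M+t)\le Ce^{-\kappa t^2}$ holds for all $N,\gamma,K,t$, then $\kappa\le\min(1,2c)$. This is so even if the bound is required only when $\gamma\succeq1$ and $\gamma\in K$.

**Remarks on the Theorem and its Proof:**

1. The best exponent is exactly $1$ for $c\ge1$, and is $(2+o(1))c$ as $c\to0$. For the Anscombe transform it lies in $[6/11,\,3/4]$.
2. The model need not contain $\gamma$.
3. If $P(y\in K)\ge1/2$, the lower tail gives $M^2\le(\log2)/\kappa_c$. The upper tail then gives a Gaussian enlargement inequality for convex sets of counts, uniformly in $N$ and $\gamma$.
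4. The corresponding logarithmic Sobolev inequality, $\mathrm{Ent}(e^f)\le C\,E[(y+c)f'(y)^2e^{f}]$, does not hold uniformly in the intensity, even for linear $f$. For $y\sim\mathrm{Poisson}(\lambda)$ and $f(y)=-y\log\lambda$, it would require $\lambda-1-\log\lambda\le C(1+c)\log^2\lambda$.

### C. Theorem for Necessity of the Offset

Call a detector *dark* if its count is zero. Let $S$ be the number of dark detectors, and let $D\triangleq E[S]=\sum_je^{-\gamma_j}$.

**Theorem 3:** There is an absolute constant $C$ such that the following hold for all $N$, all $\gamma\succeq1$ and all $c\in[0,1]$, with $1/0=\infty$.

1. The supremum over all models satisfies
$$C^{-1}\big(1+\min(1/c,\sqrt D)\big)\le\sup_K\mathrm{Var}[R_K(y)]\le C\big(1+\min(1/c,\sqrt D)\big).$$
The lower bound is attained by a model containing $\gamma$.
2. If $D\ge C$, there is a model containing $\gamma$ whose likelihood residual $\big(\inf_{u\in K}\sum_j\mathrm{kl}(y_j,u_j)\big)^{1/2}$ has variance at least $\sqrt D/C$.
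3. If $\gamma=\mathbf 1$, $c=0$ and $N\ge C$, then $\mathrm{Var}[R_{K_0}(y)]\ge\sqrt N/C$ for
$$K_0\triangleq\{u\succeq0:\ \|u\|_1=N,\ \|u-\mathbf 1\|_1\le2N/e\}.$$

**Remarks on the Theorem and its Proof:**

1. Under flat illumination $\gamma_j=\lambda\ge1$, the transform with $c=0$ is stable for all models precisely when $\lambda\ge\log N-O(1)$. A fixed positive offset removes this requirement.
2. The proof of statement 2 uses only that fitting the value $u_j$ at a dark detector costs a fixed multiple of $u_j$, and that an exact fit costs nothing. It therefore also covers the Jensen-Shannon residual of [17].
3. The model $K_0$ is an $\ell_1$ ball with known total flux. It equals $\{\Phi x:x\succeq0,\|x\|_1=N\}$ for a flux-preserving $\Phi$, whose columns are the vertices of $K_0$ divided by $N$. We do not claim that the failure occurs for the Bernoulli matrices of [1].
4. Convexity is needed as well. For the set of vectors in $\mathbb Z_+^N$ with at most $D$ zeros, $R_K^2=h(c,c+1)(S-\lfloor D\rfloor)_+$. The variance of $R_K$ then grows like $\sqrt D$ for every fixed $c$.

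### D. Key Theorem for Poisson-Gaussian Noise

Now let $y\sim\mathrm{Poisson}(\gamma)+\eta$, where the $\eta_j\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the counts. As in [1], the offset becomes $d\triangleq c+\sigma^2$. Since $y_j+d$ can be negative, we clip the measurements:
$$R_{K,d}(y)\triangleq\inf_{u\in K}\big\|\sqrt{\max(y,-d/2)+d}-\sqrt{u+d}\big\|_2 .$$
A given measurement is clipped with probability at most $e^{-d/8}$.

**Theorem 4:** Let $c\ge0$, $d>0$ and $\gamma\succeq0$, and let $K$ be a model. Then $R_{K,d}(y)$ deviates from its rms value by $t$ or more, in a given direction, with probability at most $2e^{-\kappa_dt^2/36}$. Its variance is at most $70/\kappa_d$.

The constants in this theorem have not been optimized.

### E. Theorem for a Fixed Number of Photons and for a Fixed Mean

**Theorem 5:**

1. If $y$ is the histogram of $n$ independent photons, not necessarily identically distributed, then statement 1 of Theorem 2 holds with $\kappa'_c$ in place of $\kappa_c$.
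2. If $K$ is a single point, those tail bounds hold for every $c\ge0$, with exponent $1/6$ for Poisson vectors and $1/9$ for histograms.

Statement 2 explains why the need for an offset cannot be seen at the true signal. It also applies to the empirical distribution $\hat p$ of $n$ independent samples. For any fixed distribution $q$, both tails of $\|\sqrt{\hat p}-\sqrt q\|_2$ about its rms value are at most $e^{-nt^2/9}$, whatever the size of the alphabet.

## IV. Results for the CS Estimator

*Dependence on the radius:* Let $V$ be the optimal value of (1), with $V=\infty$ if (1) is infeasible. For $\tau\ge0$ put
$$K_\tau\triangleq\{\Phi\Psi\theta:\|\theta\|_1\le\tau,\ \Psi\theta\succeq0\},\qquad M_\tau\triangleq\mathrm{rms}[R_{K_\tau}(y)].$$
By compactness, $V\le\tau$ if and only if $R_{K_\tau}(y)\le\varepsilon$. Theorem 2 gives
$$P(V\le\tau)\le e^{-\kappa_ct^2}\ \text{ if }\varepsilon\le M_\tau-t,\qquad P(V\le\tau)\ge1-e^{-\kappa_ct^2}\ \text{ if }\varepsilon\ge M_\tau+t .$$
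So each point of the trade-off curve between residual and $\ell_1$ norm is deterministic up to an $O(1)$ change of radius. This holds for every non-negative matrix, every basis and every signal. The radii used in [1] are of order $\sqrt N$.

*Feasibility of the true signal:* For $K=\{\gamma\}$, (H2) gives $M^2\le\sum_j\gamma_j/(\gamma_j+c)\le N$. At $c=3/8$, the true signal violates the constraint with $\varepsilon=2\sqrt N$ with probability at most $e^{-6N/11}$. The non-asymptotic bound in [1] is $6.25/N$. The variance bound improves from $10.85$ to $11/3$, and the assumption $\gamma\succeq1$ is removed. This also settles the sub-Gaussianity left open in [1].

*Read noise:* The Poisson-Gaussian variance bound in [1] grows like $5\sigma^2$, although the simulations there show no growth. At $c=3/8$, Theorem 4 gives a bound for the clipped residual that is uniform in $\sigma$.

## V. Conclusion, Comparisons with Earlier Work and Open Problems

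*Contributions:* With any positive offset, the square-root transform stabilizes the distance to every convex model. Without an offset it does not, and neither does the likelihood residual. These results concern the fluctuations of the fit. They complement the minimax reconstruction rates of [19], [20].

*Comparisons:* The closest results are the Poisson versions of Talagrand's convex distance inequality [10], due to Reitzner [8] and Bachmann and Peccati [9], and the transport inequality of Gozlan, Herry and Peccati [7]. They are free of the intensity and apply to general point processes, but their cost counts only photons removed from the observation. That suffices for models closed under decreasing coordinates. A general model, such as one with a flux constraint, also requires adding photons. Theorem 3 shows that this direction behaves differently.

Wu's inequality [18] weights increments by the intensity, and the weak transport inequalities for the Poisson law in [12] have intensity-dependent costs. The criterion of [13] can be applied to the law of $\sqrt{y_j+c}$. It concerns convex functions of the stabilized counts, and $R_K$ is in general not such a function. A continuous-time analogue of our coupling appears in the work of Klartag and Lehec [14]. For multinomial counts, Agrawal [15] and Mourtada [16] bound deviations of the relative entropy and the Hellinger distance at the true distribution, where the discrepancy is a sum over cells.

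| Feature | [1] | [7]–[9] | [15], [16] | This paper |
|---|---|---|---|---|
| Distance measured to | True mean | A set | True distribution | Any convex model |
| Charges for added photons | Yes | No | Yes | Yes |
| Allows fitting | No | Yes | No | Yes |
| Gaussian read noise | Yes | No | No | Yes |

*Future Work:* We have not determined (1) the exact exponent for $0<c<1$, (2) the optimal constants in Theorems 4 and 5, or (3) whether $c=0$ is stable for the particular models generated by Bernoulli sensing matrices.

## VI. Proofs

### A. Proof of Theorem 1

In both cases $\kappa\le1$ and $\kappa/2\le c/(1+c)$.

**Step 1: Scalar inequalities.** Let $0\le p<q$. We have
$$\mathrm{kl}(p,q)=\int_p^q\Big(1-\frac pv\Big)dv,\qquad \mathrm{kl}(q,p)-\mathrm{kl}(p,q)=\int_p^q\frac{p+q-2v}{v}\,dv\ge0 .$$
The last inequality holds because the numerator is antisymmetric about the midpoint and $1/v$ decreases. Bounding $1-p/v$ below by $1-\sqrt{p/v}$, or by $(v-p)/q$, gives
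$$h(p,q)\le\mathrm{kl}(p,q),\qquad (q-p)^2/q\le2\,\mathrm{kl}(p,q). \tag{3}$$
For $0\le z<1$, maximizing over $z$ shows that $qz+p\log(1-z)\le\mathrm{kl}(p,q)$. Also $-z-\log(1-z)=\sum_{l\ge2}z^l/l\le z^2/(2(1-z))$. Hence
$$(q-p)z-\frac{pz^2}{2(1-z)}\le\mathrm{kl}(p,q). \tag{4}$$

**Step 2: One photon.** Let $\alpha,\beta$ be probability vectors on $\{0,\dots,N\}$. In the binary case, assume that both are supported on the same set $\{0,j_0\}$. Define
$$\delta\triangleq\sum_{i=0}^N(\alpha_i-\beta_i)_+,\qquad \rho_i\triangleq\frac{(\alpha_i-\beta_i)_+}{\alpha_i},\qquad \omega_j\triangleq\frac{(\beta_j-\alpha_j)_+}{\delta}\quad(1\le j\le N),$$
with $0/0=0$. Then $\sum_i\alpha_i\rho_i=\delta$ and $\|\omega\|_2\le1$. Let $e_1,\dots,e_N$ be the unit vectors and $e_0\triangleq0$. Put $J_i\triangleq\mathrm{kl}(\min(\alpha_i,\beta_i),\max(\alpha_i,\beta_i))$. We claim that
$$\kappa\sum_{i=0}^N\alpha_i\big[W_c(k+e_i,\,a+\rho_ie_i,\,b+\rho_i\omega)-W_c(k,a,b)\big]\le\sum_{i=0}^NJ_i . \tag{5}$$
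By Step 1, the right side is at most both $\mathrm{KL}(\alpha\|\beta)$ and $\mathrm{KL}(\beta\|\alpha)$. We read the sum on the left as an expected change, with $i\sim\alpha$.

*(a) Removal terms.* By (H1), the outcome $i\ne0$ raises the removal cost by at most $h(1,1-\rho_i)$. By homogeneity and (3), the expected increase is at most
$$\sum_{i\ne0:\ \alpha_i>\beta_i}h(\alpha_i,\beta_i)\le\sum_{i\ne0:\ \alpha_i>\beta_i}J_i .$$

*(b) Addition terms with $\beta_j\le\alpha_j$.* Here $b_j$ is unchanged and $k_j$ can only grow. By (H1), the term does not increase.

*(c) Addition terms with $\beta_j>\alpha_j$.* Put $p=k_j+c$, $q=p+b_j$ and $s=\sqrt{p/q}\in(0,1]$. If $i=j$, then $\rho_i=0$, and the term decreases by
$$h(p,q)-h(p+1,q+1)=\frac{2h(p,q)}{\sqrt{(p+1)(q+1)}+\sqrt{pq}+1}\ge\frac{c}{1+c}\,\frac{h(p,q)}{\sqrt{pq}}\ge\frac{\kappa(1-s)^2}{2s}.$$
Here we used $\sqrt{pq}+1\le\sqrt{(p+1)(q+1)}\le(1+1/c)\sqrt{pq}$.

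If $i\ne j$, then $p$ is unchanged and $q$ grows by $\rho_i\omega_j$. We have $\partial_qh=1-\sqrt{p/q}$, and $\partial_q^2h\le1/(2c)$ whenever $q\ge p\ge c$. So the term grows by at most
$$(1-s)\rho_i\omega_j+\rho_i^2\omega_j^2/(4c).$$
Set $z=\kappa(1-s)$, so that $s\le1-z$. Then $\kappa$ times the expected change of the term is at most
$$(\beta_j-\alpha_j)z-\frac{\alpha_jz^2}{2(1-z)}+\frac{\kappa\omega_j^2}{4c}\sum_i\alpha_i\rho_i^2\ \le\ J_j+\frac{\kappa\omega_j^2}{2c}\sum_{i:\ \alpha_i>\beta_i}J_i ,$$
by (4) and (3).

*(d) Summation.* The left side of (5) is therefore at most
$$\sum_{j:\ \beta_j>\alpha_j}J_j+\sum_{i:\ \alpha_i>\beta_i}\kappa\Big(1_{\{i\ne0\}}+\frac{\|\omega\|_2^2}{2c}\Big)J_i .$$
In the general case, each coefficient in the second sum is at most $\kappa'_c(1+1/(2c))=1$. In the binary case, that sum has at most one term. If its index is $0$, the coefficient is at most $\kappa/(2c)\le1$. If its index is $j_0$, then $\omega=0$ and the coefficient is $\kappa\le1$. This proves (5).

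**Step 3: The coupling.** We construct sequences $\xi,\xi'$ with laws $\mu,\nu$ in either order. Let $\mathcal F_r$ be generated by the first $r$ entries of both. At step $r$, let $\alpha$ be the prescribed conditional law of $\xi_r$ given $\xi_{<r}$, and $\beta$ that of $\xi'_r$ given $\xi'_{<r}$. Set
$$P(\xi_r=i,\ \xi'_r=j\mid\mathcal F_{r-1})=\min(\alpha_i,\beta_i)1_{\{i=j\}}+(\alpha_i-\beta_i)_+(\beta_j-\alpha_j)_+/\delta .$$
This rule has the right marginals and is symmetric in the two sequences. In the binary case, $\nu\ll\mu$ ensures the support condition of Step 2.

Let $X,Z$ be the histograms of $\xi,\xi'$. Write $\rho^r,\omega^r$ for the quantities of Step 2 at step $r$, and put
$$A\triangleq\sum_r\rho^r_{\xi_r}e_{\xi_r},\qquad B\triangleq\sum_r\rho^r_{\xi_r}\omega^r .$$
Apply (5) conditionally on $\mathcal F_{r-1}$ to the partial sums of $(X,A,B)$, and sum over $r$. Since $W_c(0,0,0)=0$, the chain rule for relative entropy gives
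$$\kappa E[W_c(X,A,B)]\le\mathrm{KL}(\nu\|\mu). \tag{6}$$

**Step 4: Conditioning on $X$.** Given $\mathcal F_r$, the law of $\xi_{>r}$ depends only on $\xi_{\le r}$. Hence $\xi'_r$ and $\xi_{>r}$ are conditionally independent given $(\mathcal F_{r-1},\xi_r)$. It follows that
$$E[1_{\{\xi_r\ne\xi'_r\}}e_{\xi_r}\mid\mathcal F_{r-1},\xi]=\rho^r_{\xi_r}e_{\xi_r},\qquad E[1_{\{\xi_r\ne\xi'_r\}}e_{\xi'_r}\mid\mathcal F_{r-1},\xi]=\rho^r_{\xi_r}\omega^r .$$
We also have $(X-Z)_+\preceq\sum_r1_{\{\xi_r\ne\xi_r'\}}e_{\xi_r}$ and $(Z-X)_+\preceq\sum_r1_{\{\xi_r\ne\xi_r'\}}e_{\xi'_r}$. Therefore
$$E[(X-Z)_+\mid X]\preceq E[A\mid X]\preceq X,\qquad E[(Z-X)_+\mid X]\preceq E[B\mid X].$$
The function $W_c(k,a,b)$ is convex and non-decreasing in $(a,b)$. Jensen's inequality and (6) finish the proof. $\Box$

### B. Proof of Theorem 2

We use two lemmas, here and in the remaining proofs. Given $k\in\mathbb Z_+^N$ and a random vector $Z$ with finitely many values in $\mathbb Z_+^N$, write $a=E[(k-Z)_+]$ and $b=E[(Z-k)_+]$. Call $F:\mathbb Z_+^N\to[0,\infty)$ *$(c,L)$-regular* if, for all such $k$ and $Z$,
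$$F(k)\le\mathrm{rms}[F(Z)]+\sqrt{L\,W_c(k,a,b)} . \tag{7}$$

**Lemma 1:** Let $F$ be $(c,L)$-regular with $c>0$. Let $y$ be a Poisson vector and $\kappa=\kappa_c$, or let $y$ be a histogram and $\kappa$ as in Theorem 1. Then both tails of $F(y)$ about $M=\mathrm{rms}[F(y)]$ are at most $e^{-\kappa t^2/L}$, and $E[(F(y)-M)^2]\le2L/\kappa$.

*Proof.* First consider a histogram. In the coupling of Theorem 1, apply (7) conditionally on $X$ and use Minkowski's inequality. Doing this in both orders gives
$$\big|\mathrm{rms}_\nu[F]-\mathrm{rms}_\mu[F]\big|\le\sqrt{L\,\mathrm{KL}(\nu\|\mu)/\kappa}. \tag{8}$$
Following Marton, let $\nu$ be $\mu$ conditioned on $\{F\ge M+t\}$ or on $\{F\le M-t\}$. If that event has probability $\pi>0$, then (8) gives $t^2\le(L/\kappa)\log(1/\pi)$.

For a Poisson vector, take independent $\mathrm{Binomial}(n,\gamma_j/n)$ counts. They form the histogram of a binary law and converge to $y$ in total variation. Taking $Z=0$ in (7) gives $F(k)\le F(0)+\sqrt{L\|k\|_1}$. So $F^2$ is uniformly integrable, the rms values converge, and the tail bounds pass to the limit. Integrating the two tails gives the last claim. $\Box$

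**Lemma 2:** Let $K'$ be a model and $G(w)\triangleq\inf_{u\in K'}\|\sqrt w-\sqrt u\|_2$. Let $T$ act coordinatewise by non-decreasing 1-Lipschitz maps $\mathbb Z_+\to\mathbb R_+$. Put $w=T(k)$ and $w'=E[T(Z)]$. Then $-a\preceq w'-w\preceq b$, and
$$G(T(k))\le\mathrm{rms}[G(T(Z))]+\Big(\sum_jh(w_j,w'_j)\Big)^{1/2}.$$

*Proof.* The first claim follows from $-(k-Z)_+\preceq T(Z)-T(k)\preceq(Z-k)_+$. By (H1), $G^2$ is the partial infimum of a jointly convex function over a convex set, so it is convex. Hence $G(w')\le\mathrm{rms}[G(T(Z))]$. Finally, $G(w)\le G(w')+\|\sqrt w-\sqrt{w'}\|_2$. $\Box$

**Statements 1 and 2.** Use Lemma 2 with $K'=K+c\mathbf 1$ and $T(k)=k+c$. If $w_j'\le w_j$, then $h(w_j,w_j')\le h(k_j,k_j-a_j)$ by (H2) and (H1). Otherwise $h(w_j,w_j')\le h(k_j+c,k_j+c+b_j)$. So $R_K$ is $(c,1)$-regular, and Lemma 1 applies.

**Statement 3.** Take $N=1$, $\gamma=\lambda$ and $K=\{\lambda\}$, so that $M\le1$. With probability $e^{-\lambda}$ we have $y=0$, and then $R_K=\sqrt{\lambda+c}-\sqrt c$. Letting $\lambda\to\infty$ gives $\kappa\le1$.

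For the other bound, consider the model
$$K^*\triangleq\Big\{u\succeq0:\ \sum_j(1-u_j)_+\le D\Big\},$$
which contains every $\gamma\succeq1$. Each $u\in K^*$ puts total mass at least $(S-D)_+$ on the dark detectors. By (H1), the cheapest choice spreads exactly this mass evenly over them and keeps $u_j=y_j$ elsewhere. That vector lies in $K^*$. Thus, for every $c\ge0$,
$$R_{K^*}(y)^2=h\big(cS,\ cS+(S-D)_+\big). \tag{9}$$

Take $\gamma=\lambda\mathbf 1$ with $\lambda\geq 1$, and let $N\to\infty$. By the central limit theorem and (9), $R_{K^*}$ converges in law to $\sqrt v\,g_+$, where $g$ is standard normal and $v=(1-e^{-\lambda})/(4c)$. Since $P(R_{K^*}=0)=P(S\le D)\to1/2$, statement 2 shows that $M$ stays bounded. The assumed tail bound therefore forces $\kappa\le1/(2v)$. Letting $\lambda\to\infty$ gives $\kappa\le2c$. $\Box$

### C. Proof of Theorem 3

**Upper bound.** Theorem 2 gives the bound $1+1/c$. For the bound in terms of $D$, fix $c'\in(0,1]$ and let $F(k)\triangleq R_K(\max(k,c'))$. Use Lemma 2 with $K'=K+c\mathbf 1$ and $T(k)=\max(k,c')+c$.

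- If $k_j=0$, then $a_j=0$ and $h(w_j,w_j')\le h(c',c'+b_j)$.
- If $k_j\ge1$, then $h(w_j,w'_j)$ is at most the larger of $h(k_j,k_j-a_j)$ and $h(k_j,k_j+b_j)$. By (H3), the latter is at most $2h(k_j+c',k_j+c'+b_j)$.

So $F$ is $(c',2)$-regular, and Lemma 1 gives $\mathrm{Var}[F(y)]\le4/c'$. The triangle inequality gives $|R_K(y)-F(y)|^2\le c'S$. Hence
$$\mathrm{Var}[R_K(y)]\le8/c'+2c'D .$$
With $c'=\min(1,D^{-1/2})$, this is at most $10\max(1,\sqrt D)$.

**Lower bound.** If the values of a random variable on two events $E_1,E_2$ are separated by $\Delta$, its variance is at least $P(E_1)P(E_2)\Delta^2$. We use this repeatedly.

Since $\gamma\succeq1$, the variable $S$ is a sum of independent Bernoulli variables with total variance between $(1-1/e)D$ and $D$. By the Berry-Esseen theorem, there is an absolute $D_0\ge1$ such that, for $D\ge D_0$, both events
$$\{S\le D\}\qquad\text{and}\qquad\{D+\sqrt D\le S\le2D\} \tag{10}$$
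have probability at least $1/20$. On the first, $R_{K^*}=0$. On the second, (9), (H1) and (H2) give
$$R_{K^*}^2\ge h(2cD,\,2cD+\sqrt D)\ge\frac{1}{4(2c+D^{-1/2})}\ge\frac{\min(1/c,\sqrt D)}{12}.$$
The minimum is at least one, so this proves the lower bound for $D\ge D_0$.

For $D<D_0$, a constant lower bound suffices. Take $K=\{u\succeq0:u_1\le\gamma_1\}$. Then $R_K=0$ when $y_1\le\gamma_1$, and $R_K^2\ge1/12$ when $y_1\ge\gamma_1+\sqrt{\gamma_1}$, by (H2). The probabilities of both events are bounded below uniformly in $\gamma_1\ge1$. This is clear on bounded ranges of $\gamma_1$, and follows from the central limit theorem for large $\gamma_1$.

**Statement 2.** We have $\mathrm{kl}(0,u_j)=u_j$ and $\mathrm{kl}(y_j,y_j)=0$. The argument for (9) shows that the squared likelihood residual of $K^*$ is $(S-D)_+$. Now use the events (10).

**Statement 3.** Here $D=N/e$. If $u\succeq0$ and $\|u\|_1=N$, then $\|u-\mathbf 1\|_1=2\sum_j(1-u_j)_+$. So $K_0$ is the part of $K^*$ with total mass $N$. By (9), $R_{K_0}^2\ge\sqrt D$ on the second event in (10).

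Let $\zeta\triangleq\sum_jy_j-N$, and consider the event
$$\{N/4\le S\le D,\ |\zeta|\le2\sqrt N\}.$$
By the central limit theorem and Chebyshev's inequality, its probability is at least $1/4-o(1)$. On this event, $Q\triangleq\sum_j(y_j-1)_+=S+\zeta\ge N/8$ once $N\ge256$. Put $u_j=0$ at the dark detectors and $u_j=1+(S/Q)(y_j-1)$ elsewhere. Then $u\in K_0$, and (H2) gives
$$R_{K_0}^2\le\sum_{j:\,y_j\ge1}\frac{(y_j-u_j)^2}{y_j}=\frac{\zeta^2}{Q^2}\sum_{j:\,y_j\ge1}\frac{(y_j-1)^2}{y_j}\le\frac{\zeta^2}{Q}\le32 .$$
For large $N$, the two events separate the values of $R_{K_0}$ by a constant multiple of $N^{1/4}$. $\Box$

### D. Proof of Theorem 4

Let $F(k)\triangleq\mathrm{rms}_\eta[R_{K,d}(k+\eta)]$. We treat the two sources of noise in turn.

**Poisson part.** For fixed $\eta$, use Lemma 2 with $K'=K+d\mathbf 1$ and $T(k)=\max(k+\eta+d,\,d/2)$. Then apply Minkowski's inequality in $\eta$, with $Z$ independent of $\eta$:
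$$F(k)\le\mathrm{rms}[F(Z)]+\Big(\sum_jE_\eta[h(w_j,w_j')]\Big)^{1/2}.$$
Put $p=k_j+d$ and $\Theta=\max(1,p/w_j)$.

- If $w'_j\ge w_j$, then (H3) gives $h(w_j,w'_j)\le\Theta\,h(p,p+b_j)$.
- If $w_j'<w_j$, then $k_j\ge1$, and (H2) gives $h(w_j,w_j')\le a_j^2/w_j\le\Theta a_j^2/k_j\le4\Theta\,h(k_j,k_j-a_j)$.

If $k_j=0$, then $\Theta\le2$. If $k_j\ge1$, then $p\ge1$, and $\Theta\le2$ unless $\eta_j<-p/2$. That event has probability at most $2\sigma^2/p^2$, by symmetry and Chebyshev's inequality. Since $\Theta\le2p/d$ always, we get $E[\Theta]\le2+4\sigma^2/(pd)\le6$.

Hence $F$ is $(d,24)$-regular. By Lemma 1, its tails at the Poisson counts are at most $e^{-\kappa_dt^2/24}$. Its rms value equals $M\triangleq\mathrm{rms}[R_{K,d}(y)]$.

**Gaussian part.** Talagrand's inequality [11] states that the standard Gaussian law $\mu$ on $\mathbb R^N$ and any law $\nu$ have a coupling $(g,g')$ with $E\|g-g'\|_2^2\le2\,\mathrm{KL}(\nu\|\mu)$. For fixed $k$, the map $g\mapsto R_{K,d}(k+\sigma g)$ has Lipschitz constant at most $\sigma/\sqrt{2d}\le1/\sqrt2$. It therefore satisfies (8) with $L/\kappa=1$. As in Lemma 1, its tails about $F(k)$ are at most $e^{-t^2}$.

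**Combination.** Splitting $t$ as $t/6+5t/6$ bounds each tail of $R_{K,d}(y)$ by
$$e^{-t^2/36}+e^{-25\kappa_dt^2/(36\cdot24)}\le2e^{-\kappa_dt^2/36}.$$
Minkowski's inequality gives $E[(R_{K,d}(y)-M)^2]\le(\sqrt2+\sqrt{48/\kappa_d})^2\le70/\kappa_d$. $\Box$

### E. Proof of Theorem 5

Statement 1 follows from Lemma 1, because $R_K$ is $(c,1)$-regular.

For statement 2, let $K$ be a single point. The triangle inequality and Jensen's inequality give
$$R_K(k)\le\mathrm{rms}[R_K(Z)]+\|\Delta\|_2,\qquad \Delta_j\triangleq E\big[\sqrt{Z_j+c}\,\big]-\sqrt{k_j+c}.$$
If $\Delta_j<0$, then $k_j\ge1$ and $\Delta_j^2\le a_j^2/k_j\le4h(k_j,k_j-a_j)$.

If $\Delta_j\ge0$, put $U=(Z_j-k_j)_+$. This is integer-valued with mean $b_j$, and $\Delta_j\le E[\sqrt{k_j+U}]-\sqrt{k_j}$.

- For $k_j\ge1$, Jensen's inequality and (H3) give $\Delta_j^2\le h(k_j,k_j+b_j)\le2h(k_j+1,k_j+1+b_j)$.
- For $k_j=0$, we have $\sqrt U\le U$, so $\Delta_j\le\min(b_j,\sqrt{b_j})\le(1+\sqrt2)(\sqrt{1+b_j}-1)$.

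Since $(1+\sqrt2)^2<6$, the function $R_K$ is $(1,6)$-regular for every $c\ge0$. Lemma 1, with $\kappa_1=1$ and $\kappa'_1=2/3$, gives the exponents $1/6$ and $1/9$. $\Box$

## References

[1] D. Garg, P. Bohra, K. S. Gurumoorthy and A. Rajwade, "Reconstruction error bounds for compressed sensing under Poisson or Poisson-Gaussian noise using variance stabilization transforms," arXiv:1707.00475, 2017.

[2] F. J. Anscombe, "The transformation of Poisson, binomial and negative-binomial data," *Biometrika*, 1948.

[3] M. S. Bartlett, "The square root transformation in analysis of variance," *J. Roy. Statist. Soc. Suppl.*, 1936.

[4] M. Raginsky, R. Willett, Z. Harmany and R. Marcia, "Compressed sensing performance bounds under Poisson noise," *IEEE Trans. Signal Process.*, 2010.

[5] R. Beran, "Minimum Hellinger distance estimates for parametric models," *Ann. Statist.*, 1977.

[6] K. Marton, "A measure concentration inequality for contracting Markov chains," *Geom. Funct. Anal.*, 1996.

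[7] N. Gozlan, R. Herry and G. Peccati, "Transport inequalities for random point measures," *J. Funct. Anal.*, 2021; arXiv:2002.04923.

[8] M. Reitzner, "Poisson point processes: large deviation inequalities for the convex distance," *Electron. Commun. Probab.*, 2013.

[9] S. Bachmann and G. Peccati, "Concentration bounds for geometric Poisson functionals: logarithmic Sobolev inequalities revisited," arXiv:1504.03138.

[10] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, 1995.

[11] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[12] N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali, "Kantorovich duality for general transport costs and applications," *J. Funct. Anal.*, 2017.

[13] N. Gozlan, C. Roberto, P.-M. Samson, Y. Shu and P. Tetali, "Characterization of a class of weak transport-entropy inequalities on the line," *Ann. Inst. H. Poincaré Probab. Statist.*, 2018.

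[14] B. Klartag and J. Lehec, "Poisson processes and a log-concave Bernstein theorem," *Studia Math.*, 2019.

[15] R. Agrawal, "Finite-sample concentration of the empirical relative entropy around its mean," arXiv preprint, 2022.

[16] J. Mourtada, "Estimation of discrete distributions in relative entropy, and the deviations of the missing mass," arXiv:2504.21787.

[17] S. Patil, K. Gurumoorthy and A. Rajwade, "Reconstruction error bounds for compressed sensing under Poisson noise using the square root of the Jensen-Shannon divergence," arXiv:1606.08557.

[18] L. Wu, "A new modified logarithmic Sobolev inequality for Poisson point processes and several applications," *Probab. Theory Related Fields*, 2000.

[19] X. Jiang, G. Raskutti and R. Willett, "Minimax optimal rates for Poisson inverse problems with physical constraints," arXiv:1403.6532.

[20] Y. Li and G. Raskutti, "Minimax optimal convex methods for Poisson inverse problems under $\ell_q$-ball sparsity," arXiv:1604.08943.
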